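\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Collusion-Proof Lotteries for $k$-Coalitional Games\\ on Undirected Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer who splits a social network into $k$ coalitions usually learns the friendships from the agents, and the standard objectives reward agents who misreport them. We show that on undirected networks a lottery can remove these incentives and still give a guarantee in every outcome. Under our mechanism no group of agents, of any size and with full information, can raise the expected utility of any agent by adding or removing edges. If the minimum degree is above a threshold of order $k^3\log k$, then in every outcome every agent has a friend in her coalition, and the egalitarian social welfare is within a factor $O(k^2)$ of the optimum. Neither bound depends on the number of agents or on the maximum degree, and the mechanism runs in expected polynomial time. For fixed $k$ and minimum degree much larger than the logarithm of the number of agents, the factor can be brought arbitrarily close to $k$, which is optimal for mechanisms with this incentive property. The main tool is a theorem on random induced subgraphs: in any graph of large minimum degree, each prescribed vertex is very likely to have many neighbours in the core of the subgraph, however uneven the degrees are.
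\end{abstract}

\section{Introduction}

A school that divides its students into classes often asks each of them for a list of friends, and promises that nobody will be left without one. This is an instance of a $k$-coalitional game. The agents are the vertices of a social network, an organizer must form exactly $k$ coalitions, and the utility of an agent is the number of her friends who share her coalition. The organizer may wish to maximize the total utility (Max-Util), to maximize the lowest utility (Max-Egal), or only to give everyone a friend (At-least-1).

Waxman, Hazon and Kraus \cite{WHK21} showed that on undirected networks all three objectives can be manipulated, both by reporting fake friendships and by hiding real ones. One manipulator is enough, and he only needs to know the network up to distance two. Their results tell the organizer that she needs a special mechanism. They leave open whether there is one that keeps her promise to the worst-off agent.

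It is easy to satisfy either demand alone. A uniformly random assignment cannot be manipulated, but in a large network it will leave some agents without friends. The organizer can move these agents, but the moves depend on the reports, and so they can be exploited. Moreover, each move may force further moves. When some agents are very popular, one unlucky choice for a few of them affects arbitrarily many others.

In this paper we show that the two demands are compatible on undirected networks, even under a very strong incentive requirement. We call a mechanism \emph{collusion-proof} if no change in the reports, by any set of agents, raises the expected utility of any agent. Our mechanism has a parameter $\eps\in\{1/2,1/3,\dots\}$. Let
\begin{equation}\label{eq:param}
p=\frac1k+\Bigl(1-\frac1k\Bigr)\eps^2,\qquad d_0=\bigl\lceil 2^{28}k^3\log_2(k/\eps)\bigr\rceil .
\end{equation}
Our main result (Theorem~\ref{thm:main}) states that for every undirected network on $n$ agents, and every $d$ with $d_0\le d<n$, there is a lottery over partitions into $k$ coalitions with the following properties.
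\begin{itemize}
\item Every two friends are together with probability \emph{exactly} $p$, and every other pair with probability at most $p$.
\item In \emph{every} outcome, every agent with at least $d$ friends has at least $d/(2^{18}k^2)$ of them in her coalition.
\end{itemize}
By the first property, no report can improve anyone's chance of being with a friend. The second gives the guarantees for At-least-1 and Max-Egal. The lottery can be computed in expected time polynomial in $n$ and $1/\eps$.

Table~\ref{tbl:summary} lists the guarantees together with limits that apply to all collusion-proof mechanisms. No such mechanism approximates Max-Egal within a factor below $k$. Also, no constant minimum degree allows such a mechanism to combine At-least-1 with exactly equal sizes, or to give every agent a fixed fraction of her own friends.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}llll@{}}\toprule
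Objective & Networks & Guarantee (T~\ref{thm:objectives}) & Limit\\\midrule
\textbf{Max-Util} & all & $\OPT/k$ in expectation & \\
\textbf{Max-Egal} & $\delta\ge d_0$ & $\OPT/(2^{18}k^2)$ in every outcome & $(1+o(1))\OPT/k$ (T~\ref{thm:ratio})\\
\textbf{Max-Egal} & $\delta\ge 25k\eps^{-2}\ln n$ & $(1-3\eps)\OPT/k$ in every outcome & $(1+o(1))\OPT/k$ (T~\ref{thm:ratio})\\
\textbf{At-least-1} & $\delta\ge d_0$ & satisfied in every outcome & not with equal sizes (T~\ref{thm:equal})\\
\bottomrule
\end{tabular}
\caption{What a single collusion-proof mechanism achieves on undirected networks with $n>d_0$ agents. Key: $\delta$ = minimum degree, $\OPT$ = optimal value of the objective, T = theorem.}
\label{tbl:summary}
\end{table}

\section{Related Work}

The model and the three objectives are taken from \cite{WHK21}. Barr et al.\ \cite{BTKRH24} continued that work by studying how hard it is to find a manipulation. Both papers assume that the organizer optimizes her objective exactly. Wright and Vorobeychik \cite{WV15} proposed mechanisms for teams of bounded size and evaluated their welfare and fairness experimentally. Flammini, Monaco and Zhang \cite{FMZ17} studied strategyproof approximation of the utilitarian social welfare in hedonic games. None of these works combines resistance to manipulation with a guarantee for the worst-off agent. Our incentive requirement is close in spirit to the bribe-proofness of Schummer \cite{Sch00}, since the agents who lie need not be those who gain.

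Alon \cite{Alon20} proved that with lists of three friends no group of students can force the school to keep the whole group together. Mina\v{r}\'ik, Moran and Skotnica \cite{MMS22} asked which pairs can be separated. Using the local lemma, they showed that every pair can be when no student appears on more than roughly $2^d$ lists of length $d$. These works concern directed networks, and they ask what a group can achieve with certainty. We restrict attention to undirected networks, but rule out every gain in probability and put no bound on popularity.

Without incentives, a theorem of Stiebitz \cite{Sti96} gives every agent about $\delta/k$ friends in a network of minimum degree $\delta$. For coalitions of equal size, Ma and Wu \cite{MW26} gave every agent nearly a quarter of her friends when $k=2$. Li et al.\ \cite{LMNS23} and Shah and Viswanathan \cite{SV26} bounded the envy between agents in terms of the number of agents and the maximum degree, respectively. Like Ma and Wu, we repair a random partition. They bound the total number of agents who are moved. We need a bound on the probability that each individual agent is moved, and this does not follow from an average (see Proposition~\ref{prop:tight}).

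Our proofs borrow several ideas. Lemma~\ref{lem:some} is a Peierls-type count, combined with the random-subset argument of Impagliazzo and Kabanets \cite{IK10}. Theorem~\ref{thm:core} uses a differential inequality of Grimmett and Piza \cite{GP97}, and parallels the exponential bounds for multiply intersecting families \cite{Fra87}. The recursion in Proposition~\ref{prop:tight} is the interpolation argument of Baker and Pixley \cite{BP75}. Obtaining truthfulness by writing a prescribed vector as a lottery is the approach of Lavi and Swamy \cite{LS11}, and our decomposition uses the iteration of Blackwell \cite{Bla56}.

\section{Definitions}

Let $A$ be a set of $n$ agents and let $2\le k\le n$. A \emph{social network} is a simple undirected graph $G=(A,E)$. We write $N(a)$ for the set of friends of $a$, $\deg(a)$ for their number, and $\delta(G)$ for the minimum degree. A \emph{coalition structure} (CS) is a partition $P$ of $A$ into exactly $k$ non-empty coalitions. The utility $u_G(a,P)$ is the number of friends that $a$ has in her coalition. The egalitarian social welfare is $Eg(P,G)=\min_a u_G(a,P)$, and it never exceeds $\delta(G)$. A CS satisfies At-least-1 if $Eg(P,G)\ge1$.

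The organizer builds the network from the agents' reports. She may accept an edge when one of its ends reports it, or only when both do. Under either rule, truthful reports give the true network. A \emph{mechanism} $\mathcal M$ assigns to every network on $A$ a lottery over CSs.

\begin{definition}
A mechanism $\mathcal M$ is \emph{collusion-proof} if for all networks $G,G'$ and every agent $a$,
\[
\E_{P\sim\mathcal M(G')}\,u_G(a,P)\le \E_{P\sim\mathcal M(G)}\,u_G(a,P).
\]
\end{definition}

Here $G$ is the true network and $G'$ is the result of a manipulation. Since $G'$ is arbitrary, the definition covers manipulators who add edges, remove edges or do both, alone or in groups, with any amount of information.

Let $q_{ab}(G)$ be the probability that $\mathcal M(G)$ puts $a$ and $b$ together. Collusion-proofness turns out to be a condition on these numbers alone.

\begin{proposition}\label{prop:char}
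A mechanism is collusion-proof if and only if there are numbers $p_{ab}$ such that $q_{ab}(G)\le p_{ab}$ for every network $G$ and every pair $ab$, with equality whenever $ab$ is an edge of $G$.
\end{proposition}
\begin{proof}
Given such numbers, agent $a$ expects $\sum_{b\in N(a)}p_{ab}$ under truthful reports and at most this under any reports.

Conversely, let the mechanism be collusion-proof and put $p_{ab}=\max_G q_{ab}(G)$. Fix $G$ and $a$, and let $G^*$ consist only of the edges of $G$ at $a$. In $G^*$ the only friend of an agent $b\in N(a)$ is $a$, so collusion-proofness for $b$ gives $q_{ab}(G^*)=p_{ab}$. Now let $G$ be the true network and $G^*$ the reported one. Collusion-proofness for $a$ gives $\sum_{b\in N(a)}q_{ab}(G)\ge\sum_{b\in N(a)}p_{ab}$. Hence equality holds in every term.
\end{proof}

\begin{definition}
A lottery over CSs is \emph{$p$-calibrated} for $G$ if every two friends are together with probability exactly $p$, and every other pair with probability at most $p$.
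\end{definition}

By Proposition~\ref{prop:char}, it suffices to find a $p$-calibrated lottery for each network separately, with the same $p$ throughout.

The \emph{$t$-core} of a graph is its largest set of vertices in which every vertex has at least $t$ neighbours. It may be empty. It is what remains after repeatedly deleting vertices of degree less than $t$. We write $G[R]$ for the subgraph induced by $R$.

We use two forms of the Chernoff bound for a sum $X$ of independent variables in $[0,1]$. If $\E X\ge\mu$ and $0<\theta<1$, then $\Pr[X\le(1-\theta)\mu]\le e^{-\theta^2\mu/2}$. If $y\ge6\,\E X$, then $\Pr[X\ge y]\le2^{-y}$.

\section{Random Subnetworks}\label{sec:core}

Our mechanism starts from a random assignment and moves agents who have fewer than $t$ friends in their coalition. An agent in the $t$-core of her initial coalition is never moved. In this section we show that every agent is very likely to be in that position.

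\begin{theorem}\label{thm:core}
Let $r\ge3$ and $t\ge1$ be integers, and let $G$ be an undirected graph of minimum degree at least $2^{13}r^2t$. Let $R$ contain each vertex independently with probability at least $2/r$. Then for every vertex $v$,
\[
\Pr\bigl[\,v\text{ has fewer than }t\text{ neighbours in the }t\text{-core of }G[R]\,\bigr]\le 2^{-t/(2r)}.
\]
\end{theorem}

The proof has two steps. We first split all the vertices into $r$ random classes and show that some class is likely to serve $v$. We then deduce that a given class, of twice the density, almost always does.

\subsection{Some Class}

The intuition is that a vertex with many neighbours in the cores has a fair chance of joining them, whichever classes these neighbours belong to. It is therefore unlikely that a large set stays almost entirely outside the cores. We will show that a failure at $v$ produces such a set, and that the set has a short description.

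\begin{lemma}\label{lem:some}
Let $r,t,G,v$ be as in Theorem~\ref{thm:core}, and put $s=32rt$. Give the vertices independent uniform labels from $\{1,\dots,r\}$. Let $K$ be the union of the $2t$-cores of the subgraphs induced by the $r$ label classes. Then with probability at least $1/2$, the vertex $v$ has at least $s$ neighbours in $K$.
\end{lemma}
\begin{proof}
Put $d=2^{13}r^2t=256rs$. For every vertex $x$ fix a set $\Gamma(x)$ of exactly $d$ neighbours, and write $\Gamma(B)=\bigcup_{x\in B}\Gamma(x)$. Call a set $B\ni v$ \emph{rooted} if each of its vertices can be reached from $v$ inside $B$ by steps from a vertex $x$ to a vertex of $\Gamma(x)$. A breadth-first search of a rooted set of size $b$ makes $db$ inspections, and the set is determined by the $b-1$ inspections that discover a new member. So there are at most $\binom{db}{b-1}\le(ed)^b$ rooted sets of size $b$.

Call a vertex \emph{poor} if it has fewer than $s$ neighbours in $K$, and suppose that $v$ is poor. Start from $B=\{v\}$. As long as some poor $x\in\Gamma(B)$ satisfies $|\Gamma(x)\setminus\Gamma(B)|\ge d/2$, add $x$ to $B$. We end with a rooted set $B$ of poor vertices. Writing $M=\Gamma(B)$, $b=|B|$ and $m=|M|$, we have:
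\begin{enumerate}
\item[(a)] $m\ge db/2$;
\item[(b)] $|M\cap K|\le sb$;
\item[(c)] every vertex of $M$ has at least $s$ neighbours in $K$ or at least $d/2$ neighbours in $M$.
\end{enumerate}

Now fix a rooted set $B$ that satisfies (a), and let $\mathcal E_B$ be the event that (b) and (c) hold. For $W\subseteq M$, define $K_W$ in the same way as $K$, but in the graph $G-W$. Then $K_W$ depends only on the labels outside $W$, and $K_W=K$ whenever $W\cap K=\emptyset$. Call $w\in W$ \emph{loaded} if it has at least $s$ neighbours in $K_W\cup(M\setminus W)$. Let $\mathcal F_W$ be the event that $W\cap K=\emptyset$ and at least $m/8$ vertices of $W$ are loaded.

We first show that for every fixed $W\subseteq M$,
\begin{equation}\label{eq:FW}
\Pr[\mathcal F_W]\le e^{-m/(64r)}.
\end{equation}
Condition on the labels outside $W$. This determines the loaded vertices, and we may assume that there are at least $m/8$ of them. For each loaded $w$ choose $s$ of its neighbours in $K_W\cup(M\setminus W)$, and let $X_w$ be the number of these that have the same label as $w$. The variables $X_w/s$ are independent, lie in $[0,1]$ and have mean $1/r$. Their sum therefore has mean at least $m/(8r)$.

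Suppose that $W\cap K=\emptyset$. Then $\sum_wX_w$ counts distinct edges inside label classes, each with one end in $M\setminus K$ and the other in $M\cup K$. Reduce every label class to its $2t$-core by deleting vertices one at a time, and charge each counted edge to the end that is deleted first. This end lies in $M\setminus K$, and no vertex is charged $2t$ or more edges. Hence $\sum_wX_w/s\le 2tm/s=m/(16r)$. The Chernoff bound with $\theta=1/2$ now gives \eqref{eq:FW}.

Next, fix labels for which $\mathcal E_B$ holds, and choose $W$ uniformly among the subsets of $M$. By (b), it avoids $K$ with probability at least $2^{-sb}$. Given that it does, $W$ is a uniform subset of $M\setminus K$, and $K_W=K$. Each $x\in M\setminus K$ lies in $W$ with probability $1/2$, and we claim that it is then loaded with probability at least $1/2$. This is clear if $x$ has $s$ neighbours in $K$. Otherwise, by (c), it has at least $d/2$ neighbours in $M$. Each of these is outside $W$ independently with probability at least $1/2$, so with probability at least $1/2$ at least $d/4\ge s$ of them are.

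By (a) and (b) we have $|M\setminus K|\ge3m/4$, so the conditional expectation of the number of loaded vertices is at least $3m/16$. This number is at most $m$, and so it reaches $m/8$ with conditional probability at least $1/16$. Thus, whenever $\mathcal E_B$ holds, $\mathcal F_W$ holds for at least a fraction $2^{-sb}/16$ of the sets $W$. Averaging \eqref{eq:FW} over $W$ and using (a), we get
\[
\Pr[\mathcal E_B]\le16\cdot2^{sb}e^{-db/(128r)}=16\cdot 2^{sb}e^{-2sb}\le16\,e^{-sb}.
\]
Finally, $d=256rs\le8s^2$ and $s\ge96$, so
\[
\Pr[v\text{ is poor}]\le16\sum_{b\ge1}\bigl(8e\,s^2e^{-s}\bigr)^b<\tfrac12.\qedhere
\]
\end{proof}

\subsection{A Given Class}

Lemma~\ref{lem:some} gives a particular class only a small chance of serving $v$. However, when the class succeeds it has room to spare, and this forces the probability of failure to fall quickly as the density grows.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
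Let $R$ contain each vertex independently with probability $\lambda$. Let $\mathcal D$ be the event in the statement, and let $f(\lambda)$ be its probability. The event is decreasing in $R$, so it suffices to bound $f(2/r)$.

Let $H(R)$ be the least number of vertices whose removal from $R$ makes $\mathcal D$ hold. Both $H(R)$ and $|R|-H(R)$ are non-decreasing in $R$. If $v$ has at least $2t$ neighbours in the $2t$-core of $G[R]$, then $H(R)\ge t$. By Lemma~\ref{lem:some}, with probability at least $1/2$ one of the $r$ label classes has this property. Each class is distributed as $R$ with $\lambda=1/r$. Therefore $\E H\ge t/(2r)$ for every $\lambda\ge1/r$.

By Harris's inequality \cite{Har60}, an increasing and a decreasing function of independent bits have non-positive covariance. Apply it to $|R|-H$ and $\one_{\mathcal D}$. Since $H$ vanishes on $\mathcal D$,
\[
\lambda(1-\lambda)f'(\lambda)=\Cov(|R|,\one_{\mathcal D})\le\Cov(H,\one_{\mathcal D})=-f(\lambda)\,\E H.
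\]
Hence $(\ln f)'(\lambda)\le-t/(2r\lambda)$ on $[1/r,2/r]$. Integrating gives $f(2/r)\le2^{-t/(2r)}$.
\end{proof}

A minimum degree of order $rt$ already gives every vertex $t$ neighbours in $R$ on average. Nevertheless, the factor $r^2$ in Theorem~\ref{thm:core} is necessary.

\begin{proposition}\label{prop:tight}
For all integers $t\ge r\ge8$ there are a graph $G$ with $\delta(G)\ge r^2t/400$ and a vertex $v$ with the following property. If $R$ contains each vertex independently with probability $2/r$, then with probability at least $3/4$ the vertex $v$ has fewer than $t$ neighbours in the $t$-core of $G[R]$.
\end{proposition}
\begin{proof}
Let $j=\lfloor r/8\rfloor$, and let $d$ be the largest multiple of $j+1$ that is at most $r^2t/200$. Then $d\ge r^2t/400$. Take a clique $T$ with $|T|\ge2d$, and let $\mathcal S$ be the family of its subsets of size at most $4|T|/r$. Any $j$ members of $\mathcal S$ miss $d$ common vertices of $T$.

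For each $\mathcal S'\subseteq\mathcal S$ we build a gadget, whose root is a new vertex joined to $d$ \emph{children}. If $|\mathcal S'|\le j$, the children are vertices of $T$ that lie in no member of $\mathcal S'$. Otherwise choose distinct $X_0,\dots,X_j\in\mathcal S'$. For each $i$, take as children the roots of $d/(j+1)$ new copies of the gadget for $\mathcal S'\setminus\{X_i\}$. All copies share $T$ and are otherwise disjoint. Let $G$ be the gadget for $\mathcal S$ together with $T$, and let $v$ be its root.

Recursively, call a vertex outside $T$ \emph{starved} if at most $t-2$ of its children are in $R$ and not starved. Vertices of $T$ are never starved. A vertex outside $T$ has at most one neighbour besides its children. So, by induction, a starved vertex has fewer than $t$ neighbours in the $t$-core of $G[R]$, and is not in that core.

We claim that given any value of $R\cap T$ in $\mathcal S'$, the root of the gadget for $\mathcal S'$ is starved with probability at least $1-1/r$. This is clear if $|\mathcal S'|\le j$. Otherwise the induction hypothesis applies to all but at most $d/(j+1)$ children. The number of children that are in $R$ and not starved is thus a sum of independent indicators with mean at most
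\[
\frac2r\Bigl(\frac d{j+1}+\frac dr\Bigr)\le\frac{18d}{r^2}\le\frac{t-1}6 .
\]
It reaches $t-1$ with probability at most $2^{1-t}\le1/r$, which proves the claim. Since $\Pr[R\cap T\in\mathcal S]$ tends to $1$ as $|T|$ grows, the proposition follows.
\end{proof}

\section{Resistance to Manipulation}\label{sec:mech}

Throughout this section, $\eps\in\{1/2,1/3,\dots\}$, and $p$ and $d_0$ are given by \eqref{eq:param}. We call a network \emph{dense} if $\delta(G)\ge25k\eps^{-2}\ln n$.

\begin{theorem}\label{thm:main}
Let $G$ be an undirected network on $n$ agents, and let $d$ be an integer with $d_0\le d<n$. There is a $p$-calibrated lottery for $G$ such that every CS $P$ in its support satisfies
\[
u_G(a,P)\ge\frac{d}{2^{18}k^2}\qquad\text{for every agent $a$ with }\deg(a)\ge d.
\]
If $G$ is dense, then also $u_G(a,P)\ge(1-3\eps)\deg(a)/k$ for every agent $a$. The lottery can be computed exactly, by a randomized algorithm whose expected running time is polynomial in $n$ and $1/\eps$.
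\end{theorem}

Fix $G$ and $d$, and call a CS \emph{good} if it meets the utility bounds of the theorem. We do not try to compute the effect of moving agents on the probabilities $q_{ab}$. Instead, we show that each edge can be pushed to whichever side of $p$ we choose, and then mix the resulting lotteries.

\subsection{Either Side of $p$}

An agent can be correlated with each of $\ell$ chosen friends by about $1/\ell$, simply by copying one of them now and then. So our control over an edge is weak in the denser parts of the network. By Theorem~\ref{thm:core}, however, the agents in such a part are moved with probability exponentially small in $\ell$. The control therefore exceeds the error everywhere.

\begin{lemma}\label{lem:sides}
Let $\zeta=\eps^2/(256n)$. For every $F\subseteq E$ one can sample, in expected polynomial time, a good CS in which each pair in $F$ is together with probability at least $p+\zeta$, and each other pair of agents with probability at most $p-\zeta$.
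\end{lemma}
\begin{proof}
\emph{Levels.} Order the agents by repeatedly deleting one of minimum degree in the remaining network \cite{MB83}. Let $\ell(a)$ be the maximum of $d$ and of the degrees at deletion of $a$ and of the agents before her. Then $\ell$ is non-decreasing along the order, $d\le\ell(a)<n$, and $a$ has at most $\ell(a)$ later friends. If $\ell(a)>d$, then $a$ lies in a subgraph of $G$ of minimum degree $\ell(a)$, namely the one that remained when the maximum was attained.

\emph{The initial assignment.} Give every $x\in A\cup\{\star\}$ an independent uniform label $\sigma(x)\in\{1,\dots,k\}$, where $\star$ is a new symbol. Independently, each agent $a$ draws a pointer $\pi(a)$. She points
\begin{itemize}
\item to $\star$ with probability $h_a=\eps\bigl(1-\frac1{32\ell(a)}\bigr)$;
\item to each later friend $b$ with $ab\in F$ with probability $\beta_a=\frac{\eps^2}{4\ell(a)}$;
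\item to herself otherwise.
\end{itemize}
She points to another agent with probability at most $\eps^2/4\le1/16$, and to herself with probability at least $1-9\eps/8\ge7/16$. Her initial coalition is $g(a)=\sigma(\pi(a))$. For distinct agents,
\[
\Pr[g(a)=g(b)]-p=\Bigl(1-\frac1k\Bigr)\bigl(\Pr[\pi(a)=\pi(b)]-\eps^2\bigr).
\]

Let $a$ precede $b$, and put $\eta=\eps^2/(32\ell(a))$. Then $\beta_a=8\eta$ and $\eps^2-2\eta\le h_ah_b\le\eps^2-\eta$. If $ab\in F$, the two pointers can meet at $\star$ or at $b$, so
\[
\Pr[\pi(a)=\pi(b)]\ge\eps^2-2\eta+\tfrac7{16}\beta_a\ge\eps^2+\eta.
\]
If $ab\notin F$, they can meet only at $\star$ or at a third agent, so
\[
\Pr[\pi(a)=\pi(b)]\le\eps^2-\eta+\tfrac1{16}\beta_a=\eps^2-\eta/2.
\]
In both cases $\Pr[g(a)=g(b)]$ is on the required side of $p$, with a margin of at least
\begin{equation}\label{eq:margin}
\frac\eta4=\frac{\eps^2}{128\,\ell(a)}.
\end{equation}
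Let $R_c=\{a:\pi(a)=a,\ \sigma(a)=c\}$. For each fixed $c$, this set is part of the initial coalition $c$, and it contains the agents independently, each with probability at least $(1-9\eps/8)/k\ge7/(16k)$.

\emph{Dense networks.} Suppose that $G$ is dense. We repeat the sampling until every agent $a$ has at least $(1-\eps)(1-9\eps/8)\deg(a)/k$ friends in every $R_c$, and output $g$. The result is a good CS, because $(1-\eps)(1-9\eps/8)\ge\max\{1-3\eps,7/32\}$. By the Chernoff bound, a trial is rejected with probability at most
\[
nk\,e^{-7\eps^2\delta(G)/(32k)}\le n^{-3}\le\zeta,
\]
where we used $n\ge\max\{k,\eps^{-2},256\}$. Conditioning on acceptance changes any probability by at most the probability of rejection. The margin \eqref{eq:margin} is at least $2\zeta$, so this case is complete.

\emph{Repair.} Suppose now that $G$ is not dense. Put $r=5k$, $t(\ell)=\lfloor\ell/(2^{13}r^2)\rfloor$ and $t=t(d)$. For $\ell\ge d_0$ we have $t(\ell)\ge\ell/(2^{18}k^2)$.

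Start from $g$. As long as some agent of degree at least $d$ has fewer than $t$ friends in her coalition, move her to a coalition that contains at least $t$ of her friends. There is one, since $d\ge kt$. Each move increases the number of edges inside coalitions, so the process stops after at most $|E|$ moves. If some coalition is empty at the end, reject the trial and sample again. An accepted outcome is a good CS.

\emph{The probability of being moved.} For the analysis only, form $G^+$ by adding a clique of $d+1$ dummy vertices and joining them to every agent of degree less than $d$. The dummies get independent uniform labels and point to themselves, and we include them in the sets $R_c$. Since $\delta(G^+)\ge d$, every agent $a$ lies in a subgraph of $G^+$ of minimum degree at least $\ell(a)$.

Let $K_c$ be the $t$-core of $G^+[g^{-1}(c)]$. No agent of $K_c$ is ever moved. Indeed, the first one to move would have degree at least $d$ and hence no dummy neighbour, so she would still have $t$ friends from $K_c$ in her coalition.

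Call an agent \emph{secure} if she has at least $t$ neighbours in $K_c$ for every $c$. A secure agent $a$ belongs to $K_{g(a)}$, and so is not moved. Write $\ell=\ell(a)$, and apply Theorem~\ref{thm:core} with $t(\ell)$ to a subgraph of minimum degree at least $\ell$ that contains $a$, and to each $R_c$. This is allowed since $7/(16k)\ge2/r$. The cores in the theorem are contained in the sets $K_c$, since $t(\ell)\ge t$. We obtain
\begin{equation}\label{eq:secure}
\Pr[a\text{ is not secure}]\le k\,2^{-t(\ell)/(10k)}\le k\,2^{-\ell/(2^{22}k^3)}\le\frac{\eps^2}{2^{10}\ell}.
\end{equation}
To check the last step, put $y=\ell/(2^{22}k^3)$. The claim is that $2^y\ge y\cdot2^{32}k^4\eps^{-2}$. Since $y\ge64\log_2(k/\eps)$ and $k/\eps\ge4$, we have both $2^{y/2}\ge y$ and $2^{y/2}\ge(k/\eps)^{32}\ge2^{32}k^4\eps^{-2}$.

\emph{The probability of rejection.} Let $\ell^*$ be the largest level. We claim that a trial is rejected with probability at most $\eps^2/(2^{10}\ell^*)$. If some agent has degree at least $d$, then some such agent has level $\ell^*$. When she is secure, each coalition keeps at least $t$ of her friends, so the claim follows from \eqref{eq:secure}. If no agent has degree at least $d$, then $\ell^*=d$ and nobody moves. Some $R_c$ then contains no agent with probability at most $k\,e^{-7n/(16k)}\le k\,2^{-d/(2^{22}k^3)}$, and the last step of \eqref{eq:secure} applies again.

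Consequently, if $a$ precedes $b$, the repair and the conditioning change the probability that they are together by at most $3\eps^2/(2^{10}\ell(a))$. Subtracting this from \eqref{eq:margin} leaves a margin of at least $\eps^2/(256\ell(a))\ge\zeta$.
\end{proof}

\subsection{Exactly $p$}

We now mix the lotteries of Lemma~\ref{lem:sides}. Since the margin $\zeta$ is only polynomially small, polynomially many sampled CSs suffice to support an exact solution.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu=\binom n2$, and index the coordinates of $\mathbb R^\nu$ by the pairs of agents. A \emph{record} is a good CS $P$ together with a vector $x\in\{0,1\}^\nu$ such that $x_{ab}=1$ if $a$ and $b$ are together in $P$, and $x_{ab}=0$ if they are friends who are separated in $P$. If a convex combination of the vectors of some records equals $p\one$, then the same combination of their CSs is $p$-calibrated.

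Let $y,z\in\mathbb R^\nu$ with $\|z-p\one\|_\infty\le\zeta/2$. We first show how to find a record with
\begin{equation}\label{eq:oracle}
\langle y,x-z\rangle\ge0.
\end{equation}
Sample $P$ by Lemma~\ref{lem:sides} with $F=\{ab\in E:y_{ab}>0\}$. Put $x_{ab}=1$ if $a$ and $b$ are together, or if they are not friends and $y_{ab}>0$. Put $x_{ab}=0$ otherwise. Then $\E x_{ab}\ge p+\zeta$ where $y_{ab}>0$, and $\E x_{ab}\le p-\zeta$ elsewhere. So the left side of \eqref{eq:oracle} has expectation at least $\zeta\|y\|_1/2$, and it never exceeds $\|y\|_1$. Hence each sample satisfies \eqref{eq:oracle} with probability at least $\zeta/2$, and we repeat until one does.

Given a target $z$, generate vectors $x^1,\dots,x^J$ in this way, using $y=\sum_{i<j}(z-x^i)$ to find $x^j$. By \eqref{eq:oracle}, each step increases $\|y\|_2^2$ by at most $\|z-x^j\|_2^2\le\nu$. The average of the $J$ vectors is therefore within Euclidean distance $\sqrt{\nu/J}$ of $z$. We take $J=\lfloor4\nu^2/\zeta^2\rfloor+1$, so that this distance is less than $\zeta/(2\sqrt\nu)$. We do this for each of the $2\nu$ targets obtained from $p\one$ by changing one coordinate by $\pm\zeta/2$.

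Assume by contradiction that $p\one$ is not in the convex hull of all the vectors generated. Then some unit vector $y$ satisfies $\langle y,x-p\one\rangle<0$ for all of them. Some coordinate of $y$ has absolute value at least $1/\sqrt\nu$, so one of the targets has $\langle y,z-p\one\rangle\ge\zeta/(2\sqrt\nu)$. The average $\bar x$ for this target then has $\langle y,\bar x-p\one\rangle>0$, a contradiction.

The weights of the required combination are thus the solution of a feasible rational linear program of polynomial size.
\end{proof}

\subsection{The Three Objectives}

\begin{theorem}\label{thm:objectives}
For every $n>d_0$ there is a collusion-proof mechanism on undirected networks with $n$ agents, running in expected time polynomial in $n$ and $1/\eps$, with the following guarantees.
\begin{enumerate}
\item On every network, each agent $a$ has expected utility $p\deg(a)$. In particular, the expected utilitarian social welfare is at least $1/k$ of the optimum.
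\item If $\delta(G)\ge d_0$, then every outcome satisfies At-least-1, and its egalitarian social welfare is at least $1/(2^{18}k^2)$ of the optimum.
\item If $G$ is dense, then the egalitarian social welfare of every outcome is at least $(1-3\eps)/k$ of the optimum.
\item On every network, the coalition sizes satisfy $\E\sum_{C\in P}(|C|/n-1/k)^2\le\eps^2+1/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $G$, compute a lottery by Theorem~\ref{thm:main} with $d=\max\{d_0,\delta(G)\}$, and draw a CS from it. A mixture of $p$-calibrated lotteries is $p$-calibrated, so the randomness in the computation does no harm. Proposition~\ref{prop:char} shows that the mechanism is collusion-proof, and calibration gives the first item. The next two items follow from Theorem~\ref{thm:main}, since the optimal egalitarian social welfare is at most $\delta(G)$. For the last item, calibration gives $\E\sum_C|C|^2\le n+pn^2$, and $\sum_C(|C|/n-1/k)^2=\sum_C|C|^2/n^2-1/k$.
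\end{proof}

\section{Limits of Collusion-Proof Mechanisms}\label{sec:limits}

We now turn to arbitrary collusion-proof mechanisms. Given one, rename the agents by a uniformly random permutation, apply the mechanism, and restore the names. By Proposition~\ref{prop:char}, the resulting lottery is $p$-calibrated for every network, where $p$ now denotes the average of the numbers $p_{ab}$. All the guarantees considered below are preserved by this operation. So we may assume in the proofs that the mechanism is $p$-calibrated for some $p$, which may depend on $n$.

For a non-empty set $S$ of agents, let $\rho(S)\in\mathbb R^k$ list the fractions of $S$ that lie in the $k$ coalitions. Its Euclidean norm satisfies $1/k\le\|\rho(S)\|^2\le1$. The expectation of $\langle\rho(S),\rho(T)\rangle$ is the average of $q_{ab}$ over $S\times T$, where $q_{aa}=1$. Therefore
\begin{equation}\label{eq:norm}
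\E\|\rho(S)\|^2\le p+\frac1{|S|},
\end{equation}
and if $S$ is contained in a clique $T$, then
\begin{equation}\label{eq:clique}
\E\|\rho(S)-\rho(T)\|^2=(1-p)\Bigl(\frac1{|S|}-\frac1{|T|}\Bigr)\le\frac1{|S|}.
\end{equation}

\subsection{Max-Egal}

By \eqref{eq:clique}, cliques with a large overlap must be divided in nearly the same proportions. This prevents the organizer from giving each of $k$ communities its own coalition.

\begin{theorem}\label{thm:ratio}
Fix $k$ and let $m\to\infty$. For every collusion-proof mechanism on $km^2$ agents there is a network of minimum degree $m^2-1$ on which the expected egalitarian social welfare is at most $1/k+o(1)$ times the optimum.
\end{theorem}
\begin{proof}
Take disjoint cliques $Q_1,\dots,Q_k$ of size $m^2$. Choose subsets $S_i\subseteq Q_i$ of size $m$, and make $S=\bigcup_iS_i$ a clique as well. The CS $\{Q_1,\dots,Q_k\}$ has egalitarian social welfare $m^2-1$.

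Let $\Delta=\sum_i\|\rho(Q_i)-\rho(S)\|$. Applying \eqref{eq:clique} to $S_i\subseteq Q_i$ and to $S_i\subseteq S$ gives $\E\Delta\le2k/\sqrt m$. In every CS, some coalition contains at most a $1/k$ fraction of $S$, and hence at most a $1/k+\Delta$ fraction of each $Q_i$. This coalition is non-empty, and its members have utility at most $(1/k+\Delta)m^2+km$. Taking expectations proves the theorem.
\end{proof}

\subsection{At-least-1 with Equal Sizes}

Our coalitions are close to equal in mean square when $\eps$ is small and $n$ is large. Exact equality would force $p<1/k$. This is impossible, because agents with the same friends must sometimes all be placed together.

\begin{theorem}\label{thm:equal}
For every $k\ge2$ and $d\ge1$ there is a multiple $n$ of $k$ with the following property. Every collusion-proof mechanism on $n$ agents that always forms coalitions of equal size violates At-least-1, with positive probability, on some network of minimum degree at least $d$. This network has an equal-size CS that satisfies At-least-1.
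\end{theorem}
\begin{proof}
Let $T$ be a set of $kd$ agents, let $L=\binom{kd}d$, and let $m\ge2L$ be a multiple of $d$. For each $d$-subset $D\subseteq T$, add a set $W_D$ of $m$ agents whose friends are exactly the members of $D$. To obtain an equal-size solution, divide each $W_D$ evenly among the members of $D$. This gives $kd$ stars of the same size, and we put $d$ of them in each coalition.

Assume by contradiction that the mechanism always satisfies At-least-1 on this network. In every outcome some $D$ lies within one coalition. All of $W_D$ must then lie in it too, so $\|\rho(W_D)\|=1$. Summing \eqref{eq:norm} over all the sets $W_D$ gives
\begin{equation}\label{eq:equal}
\frac{L-1}k+1\le L\Bigl(p+\frac1m\Bigr),\qquad\text{and so}\qquad p\ge\frac1k+\frac1{2L}-\frac1m\ge\frac1k.
\end{equation}
But on the complete network, equal sizes give $p=(n/k-1)/(n-1)<1/k$.
\end{proof}

The derivation of \eqref{eq:equal} did not use equal sizes. Letting $m$ grow, we see that the value of $p$ in \eqref{eq:param} is compatible with At-least-1 on all these networks only if $2\eps^2\ge1/L\ge(ek)^{-d}$. So for fixed $k$, the logarithmic dependence of $d_0$ on $1/\eps$ is necessary.

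\subsection{Proportional Guarantees}

Outside the dense case, Theorem~\ref{thm:main} promises the same number of friends to all agents of degree at least $d$. One cannot instead promise each agent a fixed fraction of her own friends.

\begin{theorem}\label{thm:share}
For every $k\ge2$, $\alpha>0$ and $d\ge1$ there is an $n$ such that no collusion-proof mechanism on $n$ agents guarantees $u_G(a,P)\ge\alpha\deg(a)$ for all agents, in all outcomes, on all networks of minimum degree at least $d$.
\end{theorem}
\begin{proof}
We may assume that $d\ge1/\alpha$. Let $T$ and $L$ be as in the previous proof, and let $m$ be large. For each $d$-subset $D\subseteq T$ add a set $Z_D$ of $m$ agents, and make $Z=\bigcup_DZ_D$ a clique. For each $z\in Z_D$ add more than $\max\{d,|Z|/\alpha\}$ \emph{followers}, whose friends are $z$ and the members of $D$. Let $n$ be the total number of agents.

Assume by contradiction that a mechanism gives the guarantee. In every outcome some $D$ lies within one coalition. A follower needs at least two friends, so the followers of each $z\in Z_D$ lie in that coalition. The agent $z$ needs more than $|Z|$ friends, so she lies in it too. Hence $\|\rho(Z_D)\|=1$ for some $D$. By \eqref{eq:norm} and \eqref{eq:clique},
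\[
\sqrt{p+1/m}\ \ge\ \E\|\rho(Z)\|\ \ge\ 1-\sum_D\E\|\rho(Z_D)-\rho(Z)\|\ \ge\ 1-\frac L{\sqrt m}.
\]
On the complete network, every coalition must have more than $\alpha(n-1)$ members. Each agent is therefore separated from more than $\alpha(n-1)$ others, and $p\le1-\alpha$. For large $m$ this is a contradiction.
\end{proof}

\section{Discussion}

Waxman, Hazon and Kraus found that exact optimization is easier to manipulate on undirected networks than on directed ones, because a manipulator also changes the utility of his neighbours. In our construction the same symmetry helps the organizer. An agent on whom many others depend has those others as friends, and so she is hard to dislodge. This is the charging argument in Lemma~\ref{lem:some}, and it has no directed analogue. Consider a long directed cycle of groups of $d$ agents, in which every agent lists the whole next group. A random set is likely to miss some group, and then none of its non-empty subsets gives all its members a friend.

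Both randomization and some assumption on the degrees are needed. By Proposition~\ref{prop:char}, a deterministic collusion-proof mechanism never joins two agents whom it separates on the complete network, even if one of them has only friends of this kind. On a network of $k$ disjoint stars, At-least-1 allows no edge to be cut. A guarantee for all feasible networks would thus force $p=1$, which is impossible on the complete network.

The results have three limitations. First, the incentive guarantee concerns expected utility and compares a manipulation with truthful reporting by everyone. It extends, by the same proof, to agents who give different non-negative weights to their friends. It does not cover agents who judge a lottery by its best or worst outcome, as the manipulators in \cite{WHK21} do. Second, the results of Section~\ref{sec:limits} apply to collusion-proof mechanisms, and we do not claim them for mechanisms that only resist a single manipulator. Third, we have not optimized the constants, and $d_0$ is far larger than the lists used in schools. What the theorem establishes is that the threshold need not grow with the population or with the popularity of any agent.

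\section{Conclusions and Future Work}

We have shown that on undirected networks whose minimum degree exceeds a threshold depending only on $k$, an organizer can approximate Max-Egal within a factor $O(k^2)$ in every outcome, while no group of manipulators can raise anyone's expected utility. The best possible factor for collusion-proof mechanisms lies between $k$ and $O(k^2)$, and it tends to $k$ when the minimum degree is much larger than $\log n$. Closing the gap on sparse networks is the main open question. Proposition~\ref{prop:tight} shows that relying on the cores of a random assignment will not be enough. It would also be useful to find a practical degree threshold, and to decide whether the coalitions can be made nearly equal in every outcome.

\end{document}
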